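# Dimension-free Forgetting of Bayesian Filters under Semiconvexity and Discontinuous Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayesian filter tracks the posterior of a hidden state as observations arrive. Most long-horizon guarantees for inference in state-space models require it to forget its initial condition. On unbounded spaces, forgetting rates that are independent of both the observations and the dimension have relied on log-concavity, which excludes multimodal posteriors. We remove this restriction for detectable linear systems. The potentials of the noise and of the likelihood need to be convex only at large distances, and their gradients may be discontinuous. The signal may be unstable and partially observed. We prove exponential forgetting for every observation sequence at an explicit dimension-free rate, and show that its exponential dependence on the non-convexity has the optimal order. We also prove that the posterior of the whole trajectory satisfies a logarithmic Sobolev inequality, uniformly in the horizon, the dimension and the data. The results cover Gaussian mixture and double-well observation noise and, for stable signals, Student and neural network likelihoods.

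## 1 Introduction

State-space models are a standard tool for sequential data, with uses in tracking, data assimilation, neural decoding and model-based reinforcement learning. Inference in these models rests on the *filter*, the conditional law of the current state, and on the *smoother*, the conditional law of the trajectory.

The filter is computed recursively, so an error made at one step is passed to all later steps. Such errors stay under control if the recursion forgets its starting point. Forgetting is therefore the usual hypothesis behind time-uniform guarantees for particle methods (Del Moral & Guionnet, 2001; Karjalainen et al., 2023) and variational smoothing (Chagneux et al., 2024). In learning applications the rate should hold for every observation sequence, because the data are not generated by the model. It should also not deteriorate with the latent dimension.

These requirements are hard to meet together. The classical strong mixing condition gives uniformity in the data (Atar & Zeitouni, 1997), but it fails already for a Gaussian autoregression. Its extensions to unbounded spaces impose conditions on the observations and use minorization on compact sets, whose constants generally depend on the dimension (Douc et al., 2009a, 2010). Both requirements are met by the Kalman filter (Anderson & Moore, 1981) and by affine Gaussian signals with log-concave likelihoods (Whiteley, 2021). In those models the filter started from a point is unimodal. To our knowledge, the following question has remained open:

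*Does a multimodal filter on an unbounded space forget its initial condition at a rate that depends on neither the observations nor the dimension?*

We show that it does, for detectable linear systems whose potentials are convex at large distances.

Our starting point is the analysis of score-based generative models by Bruno & Sabanis (2025), which builds on Conforti (2024) and Gentiloni-Silveri & Ocello (2025). They treat a potential that is semiconvex and strongly convex at infinity as a strongly convex one with a bounded deficit. This one-sided description needs no smoothness. Along their noising process the deficit has a finite time integral, so convexity prevails beyond a critical horizon.

Filtering presents a new obstacle. Every observation adds a fresh deficit, and the total grows linearly with time. We recover a finite total by gradually exchanging two posterior trajectories. Under this exchange the deficit at each time is multiplied by a summable weight. The resulting inequality shows that, beyond a critical horizon, the trajectories are close and their laws overlap. It also yields a logarithmic Sobolev inequality for the smoother.

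*Notation.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_r$ for the $L^r$ norm. The total variation distance is $\mathrm{TV}(\nu,\bar\nu)=\sup_E|\nu(E)-\bar\nu(E)|$. The Wasserstein distance of order $r$ is $W_r$, and $\mathrm{KL}$ is the relative entropy. A random variable inside these symbols stands for its law. Finally, $\mathrm{Ent}(f)=\mathbb E[f\log f]-\mathbb E[f]\log\mathbb E[f]$. Table 2 (Appendix D) collects the constants.

## 2 Technical Background for State-space Models

The signal takes values in $\mathbb R^d$ and follows
$$X_0=x,\qquad X_k=A_kX_{k-1}+\xi_k,\quad k\ge1,$$
where the $\xi_k$ are independent with densities $e^{-N_k}$. Known inputs can be absorbed by translating $N_k$.

We fix an arbitrary sequence of observations $(y_k)$ and write $e^{-V_k(z)}$ for the likelihood of $y_k$ given $X_k=z$. The smoother is
$$P_n^x(\mathrm dx_1\cdots\mathrm dx_n)=\frac1{Z_n(x)}\exp\Big(-\sum_{k=1}^n\big[N_k(x_k-A_kx_{k-1})+V_k(x_k)\big]\Big)\mathrm dx_1\cdots\mathrm dx_n,\qquad x_0=x.$$
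The filter $\pi_n^x$ is its last marginal. For a prior $\nu$ on $X_0$ with $\int Z_n\,\mathrm d\nu<\infty$, the filter is
$$\pi_n^\nu=\int\pi_n^x\,\nu_n(\mathrm dx),\qquad \nu_n(\mathrm dx)\propto Z_n(x)\,\nu(\mathrm dx).\tag{1}$$

## 3 Forgetting Analysis for the Filter

### 3.1 Assumptions

We express convexity at large distances without derivatives. Moduli of convexity of this kind are also used by Gozlan & Sylvestre (2025).

**Definition 1.** Let $H$ be a matrix with $d$ columns and let $D\ge0$. A Borel function $U:\mathbb R^d\to(-\infty,\infty]$ is *$(H,D)$-convex* if, for all $x,\bar x$ and $\theta\in(0,1)$,
$$U((1-\theta)x+\theta\bar x)\le(1-\theta)U(x)+\theta U(\bar x)-\theta(1-\theta)\Big(\tfrac12|H(x-\bar x)|^2-D|x-\bar x|\Big).$$

Fix constants $a,M\ge1$, $m\in(0,1]$ and $D\ge0$.

**Assumption 1 (likelihood).** Each $V_k$ is $(H_k,D)$-convex for some matrix $H_k$. It is finite on a set of positive Lebesgue measure, and $\inf_z V_k(z)/(1+|z|)>-\infty$.

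The matrix $H_k$ may be singular or zero. No upper bound on the curvature of $V_k$ is imposed, and convex hard constraints are allowed.

**Assumption 2 (signal).** For each $k$ we have $\|A_k\|\le a$. The potential $N_k$ is finite, continuous and $(I,D)$-convex, and
$$|N_k(v+s)-N_k(v)-N_k(w+s)+N_k(w)|\le|s|\,(M|v-w|+D),\qquad v,w,s\in\mathbb R^d.\tag{2}$$

Condition (2) asks for a gradient that is Lipschitz up to jumps of size $D$. The choice of $I$ fixes the units of the state.

**Assumption 3 (detectability).** For all $n$ and all $e_1,\dots,e_n\in\mathbb R^d$, with $e_0=0$,
$$\sum_{k=1}^n\big(|e_k-A_ke_{k-1}|^2+|H_ke_k|^2\big)\ge m\sum_{k=1}^n|e_k|^2.$$

### 3.2 The Assumptions, Weak Convexity and Detectability

The next two propositions relate the assumptions to familiar conditions. They are proved in Appendix A.

**Proposition 2.**

1. Let $U$ be finite and $K$-semiconvex, meaning that $U+K|\cdot|^2/2$ is convex. Suppose its subgradients satisfy $\langle h(x)-h(\bar x),x-\bar x\rangle\ge\mu|x-\bar x|^2$ whenever $|x-\bar x|\ge R$, where $\mu>0$. Then $U$ is $(\sqrt\mu I,(K+\mu)R)$-convex.
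2. If $U$ is $(H,D)$-convex and $W$ is $G$-Lipschitz, then $U+W$ is $(H,D+2G)$-convex.
3. If $U$ is $(H,D)$-convex, then $z\mapsto U(y-Cz)$ is $(HC,D\|C\|)$-convex for every $y$.

Part 1 is the class of potentials in Bruno & Sabanis (2025, Assumption 2). Part 3 explains why the constants need not depend on the observations.

**Proposition 3.** Let $A_k=A$ and $H_k=H$. Assumption 3 holds for some $m$ if and only if $(A,H)$ is detectable. If $(A,H)$ is not detectable, the Gaussian model with $V_k(z)=|y_k-Hz|^2/2$ does not forget its initial condition in $W_1$.

### 3.3 Main Results: Dimension-free Forgetting and Optimality of the Exponent

Define a memory length $\tau$, a total deficit $B$, a critical horizon $T$ and a rate $c$ by
$$\tau=\frac{aM}{\sqrt m},\qquad B=\frac{200\,\tau D^2}{m},\qquad T=2\lceil20\tau\log(30\tau)\rceil,\qquad c=\frac{e^{-3B}}{12\,T}.$$
The constants $\Lambda\ge1$ and $T_1=O((B+1)/c)$ are given in Table 2. All of them depend only on $(a,M,m,D)$. The proofs are in Appendix C.

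**Theorem 4.** Let Assumptions 1–3 hold. For all $n\ge1$ and $x,\bar x\in\mathbb R^d$,
$$\Lambda\,\mathrm{TV}(\pi_n^x,\pi_n^{\bar x})+\sqrt m\,W_1(\pi_n^x,\pi_n^{\bar x})\le14\tau\,e^{-cn}\big(\Lambda+\sqrt m\,|x-\bar x|\big).\tag{3}$$
In particular, $\mathrm{TV}(\pi_n^x,\pi_n^{\bar x})\le14\tau e^{-cn}(1+|x-\bar x|)$. For $n\ge T$ we also have
$$\mathrm{KL}(\pi_n^x\,\|\,\pi_n^{\bar x})\le2^{-\lfloor(n-T)/(2T_1)\rfloor}\big(|x-\bar x|^2+2B\big).\tag{4}$$

**Remark 5.** By (1) and convexity, (3) holds for priors $\nu,\bar\nu$ with $W_1(\nu_n,\bar\nu_n)$ in place of $|x-\bar x|$. If both priors are supported in one bounded set, its diameter bounds this term for every observation sequence.

When $a=M=1$, the rate is $c=e^{-600D^2m^{-3/2}}/(12T)$. The exponent $D^2m^{-3/2}$ cannot be improved, apart from its numerical factor.

**Theorem 6.** Let $m\in(0,1]$ and $D^2m^{-3/2}\ge100$. There is a one-dimensional model satisfying Assumptions 1–3 with $a=M=1$ such that, for some $x\in\mathbb R$ and $c_0>0$,
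$$\mathrm{TV}(\pi_n^x,\pi_n^{-x})\ge c_0\exp\Big(-8n\,e^{-D^2m^{-3/2}/32}\Big)\qquad\text{for all }n\ge1.$$
Its signal is a Gaussian random walk. Its likelihood potential is smooth, semiconvex and strongly convex at infinity.

We turn to the smoother. Treating all $n$ deficits as one bounded perturbation would give a logarithmic Sobolev constant exponential in $n$. The next result removes the dependence on $n$.

**Theorem 7.** Let Assumptions 1–3 hold. For every $n$ and $x$, the following hold under $P_n^x$.

1. For $1\le j\le k\le n$ and square-integrable $f,g$,
$$|\mathrm{Cov}(f(X_j),g(X_k))|\le2e^{-c(k-j)}\sqrt{\mathrm{Var}f(X_j)\,\mathrm{Var}\,g(X_k)}.$$
2. For every bounded smooth $f:(\mathbb R^d)^n\to\mathbb R$,
$$\mathrm{Ent}(f^2)\le C_{\mathsf{LS}}\,\mathbb E|\nabla f|^2,\qquad C_{\mathsf{LS}}=\frac{C_0}{m}\exp\Big(\frac{108\,a^2T_1D^2}{m}\Big),$$
where $C_0$ is a universal constant.

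One consequence is that errors in a learned likelihood do not accumulate.

**Corollary 8.** Let Assumptions 1–3 hold. Let $\widetilde\pi_n^x$ be the filter with potentials $V_k+E_k$, where each $E_k$ is $\varepsilon$-Lipschitz and $\varepsilon\le1$. Then
$$\sup_{n,x}\big[\mathrm{TV}(\pi_n^x,\widetilde\pi_n^x)+W_1(\pi_n^x,\widetilde\pi_n^x)\big]\le C(a,M,m,D)\,\varepsilon.$$

**Remark 9.** By Herbst's argument, Theorem 7 also controls variational smoothing. For any approximation $Q$ of $P_n^x$ and any 1-Lipschitz functions $f_k$,
$$\Big|(\mathbb E_Q-\mathbb E_{P_n^x})\frac1n\sum_{k=1}^nf_k(X_k)\Big|\le\sqrt{C_{\mathsf{LS}}\,\mathrm{KL}(Q\|P_n^x)/n}.$$
The constant $C_{\mathsf{LS}}$ is doubly exponential in $B$, and we do not claim that it is sharp.

### 3.4 Examples of Models Satisfying the Assumptions

#### 3.4.1 Non-Gaussian signal noise

Suppose $N_k=|\cdot|^2/2+W$, where $W$ is $G$-Lipschitz. Then the conditions on $N_k$ in Assumption 2 hold with $M=1$ and $D=2G$. This includes the non-smooth potential $|v|^2/2+G|v|$. It also includes every mixture of unit-covariance Gaussians with means in the ball of radius $G$, whatever the number of components.

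#### 3.4.2 Unstable signals with multimodal observation noise

Let $Y_k=CX_k+\zeta_k$, where $(A,C)$ is detectable and $\zeta_k$ has density proportional to $e^{-U}$. If $U$ is as in Proposition 2(1), then Assumptions 1 and 3 hold for all observation sequences, with the same constants. Examples are the double-well potential $|v|^4-|v|^2$, the potential $\max\{|v|,|v|^2\}-|v|^2/2$, and finite Gaussian mixtures with a common covariance.

#### 3.4.3 Heavy-tailed and neural network likelihoods

If $\|A_k\|\le\rho<1$, Assumption 3 holds with $H_k=0$ and $m=(1-\rho)^2$. Any uniformly Lipschitz family of log-likelihoods is then allowed. This covers Student observation noise. It also covers labels drawn from $\mathrm{softmax}(F(X_k))$, where $F$ is any Lipschitz network, including a ReLU network. In that case $D=2\sqrt2\,\mathrm{Lip}(F)$ suffices in Assumption 1.

## 4 Related Work and Comparison

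Quantitative results on forgetting mostly follow one of two approaches.

The first uses minorization. Under strong mixing, the filter contracts whatever the likelihood (Atar & Zeitouni, 1997; Del Moral & Guionnet, 2001). Local versions of the argument treat unbounded spaces and nonlinear dynamics (Douc et al., 2009a,b, 2010; Gerber & Whiteley, 2017). Their general bounds depend on how often the observations are favourable and on local minorization constants. Unstable signals are also treated by Budhiraja & Ocone (1999), for small observation noise, and by van Handel (2009), without a rate.

The second uses convexity. Stannat (2005) studies gradient-type signals in continuous time. The closest result to ours is Whiteley (2021), who proves dimension-free Wasserstein contraction for affine diffusions with log-concave likelihoods. Theorem 4 removes both log-concavity of the likelihood and Gaussianity of the signal.

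**Table 1.** Comparison of exponential forgetting results.

| Reference | Signal | Likelihood | Rate uniform in the data | Dimension |
|---|---|---|---|---|
| Atar & Zeitouni (1997) | strongly mixing | general | yes | enters through the mixing constant |
| Douc et al. (2009a, 2010) | locally mixing | general | no | enters through local constants |
| Anderson & Moore (1981) | linear Gaussian | Gaussian | yes | enters only through system constants |
| Whiteley (2021) | affine Gaussian | log-concave | yes | free |
| Theorem 4 | linear, Assumptions 2–3 | convex at large distances | yes | free |

Weak convexity has been propagated along the heat flow by Conforti (2024) and along generalised heat flows by Chaintron et al. (2025), using coupling by reflection. Time-uniform logarithmic Sobolev inequalities for the marginals of unconditioned diffusions appear in Monmarché et al. (2024). Zegarlinski (1996) and Menz & Nittka (2014) prove inequalities that are uniform in the length of a chain of real-valued spins. Theorem 7 is in addition uniform in the dimension of each spin, and it allows non-smooth interactions.

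Several of our tools are known. The two-sided interpolation is related to the four-function Prékopa–Leindler inequality of Cordero-Erausquin & Maurey (2017). The sequential coupling is in the spirit of Talagrand (1996), and the slowly varying weights follow the IMS localization method of spectral theory. The later steps adapt arguments of Hairer & Mattingly (2011), Hairer et al. (2014), Glimm (1968), Carlen & Cordero-Erausquin (2009) and Cesi (2001). The new ingredient is the weighted exchange inequality of Appendix B, which supplies dimension-free input to all of them.

Our results require linear dynamics and non-degenerate signal noise. The dimension is absent only for fixed $(a,M,m,D)$. If every coordinate carries its own non-convexity, $D$ may grow like $\sqrt d$.

# Appendix

## A Further Details on the Assumptions

*Proof of Proposition 2.* In part 1, put $D=(K+\mu)R$ and $z=\bar x-x$. The two hypotheses give
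$$\langle h(\bar x)-h(x),z\rangle\ge\mu|z|^2-D|z|$$
for all pairs of points. The function $g(t)=U(x+tz)$ is locally Lipschitz. At points of differentiability $s<t$, it therefore satisfies $g'(t)-g'(s)\ge(t-s)\mu|z|^2-D|z|$. Average over $s\in[0,\theta]$ and $t\in[\theta,1]$ to get
$$\frac{g(1)-g(\theta)}{1-\theta}-\frac{g(\theta)-g(0)}{\theta}\ge\frac\mu2|z|^2-D|z|.$$
Multiplying by $\theta(1-\theta)$ proves part 1.

Part 2 follows from $W(x+\theta z)-(1-\theta)W(x)-\theta W(\bar x)\le2G\theta(1-\theta)|z|$. Part 3 follows by substitution. ∎

*Proof of Proposition 3.* If $(A,H)$ is detectable, choose $L$ with $S=\sum_{j\ge0}\|(A-LH)^j\|<\infty$. With $r_k=e_k-Ae_{k-1}$,
$$e_k=(A-LH)e_{k-1}+r_k+LHe_{k-1}.$$
Young's convolution inequality gives Assumption 3 with $m=S^{-2}(1+\|L\|^2)^{-1}$.

Otherwise, $A$ has a complex eigenvector in $\ker H$ whose eigenvalue has modulus at least one. Its real or imaginary part $v$ satisfies $HA^kv=0$ for all $k$, and $A^kv\not\to0$. The sequence $e_k=A^kv$, $k\ge1$, violates Assumption 3 for large $n$. In the Gaussian model, $\pi_n^{x+v}$ is the translate of $\pi_n^x$ by $A^nv$, so their $W_1$ distance is $|A^nv|$. ∎

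## B The Exchange Inequality

Assumptions 1–3 are in force. Put $\delta=D^2/m$ and $\gamma=1/(10\tau)$.

A *segment* is a set of sites $\{p,\dots,q\}$. The site $p$ is *pinned* at a given value in $\mathbb R^d$, and the site $q$ may also be pinned. The other sites are *free*. The *segment law* is the law of the free coordinates with density $e^{-\Phi}/Z$, where
$$\Phi(x)=\sum_{k=p+1}^qN_k(x_k-A_kx_{k-1})+\sum_{k\text{ free}}V_k(x_k).$$
The smoother is a segment law. Conditioning a segment law on one site splits it into two independent segment laws.

Apply Definition 1 to $N_k$ at the points $0$ and $v$, with $\theta=1/|v|$ for large $|v|$. This gives $N_k(v)\ge|v|^2/4-C_k$. Hence $\Phi$ is bounded below by a positive definite quadratic minus a constant. Every segment law is therefore well defined and has Gaussian tails. We use this only to justify integrations.

Take two paths $x,\bar x$ and weights $\theta_p,\dots,\theta_q\in[0,1]$. Set
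$$e_k=\bar x_k-x_k,\qquad x_k'=x_k+\theta_ke_k,\qquad \bar x_k'=\bar x_k-\theta_ke_k,\qquad \omega_k=\theta_k(1-\theta_k).$$
For the link $\{k-1,k\}$, let $k^\circ$ be an endpoint with the larger value of $\omega$, and let $k^*$ be the other endpoint. Put
$$\rho_k=\sqrt{\omega_{k^\circ}},\qquad \Delta_k=|\theta_k-\theta_{k-1}|/\rho_k,$$
with $0/0=0$. The weights are *admissible* if every $\Delta_k$ is finite and $\theta_ke_k=0$ at the pinned sites. In that case $x'$ has the pinned values of $x$, and $\bar x'$ has those of $\bar x$.

**Lemma 10.** For admissible weights,
$$\Phi(x')+\Phi(\bar x')+\frac m8\sum_{k=p}^q\omega_k|e_k|^2\le\Phi(x)+\Phi(\bar x)+2a^2M^2\sum_{k=p+1}^q\Delta_k^2|e_{k^*}|^2+18\delta\sum_{k=p}^q\omega_k.$$

*Proof.* We may assume that $\Phi(x)$ and $\Phi(\bar x)$ are finite.

**Likelihood terms.** At a free site, two applications of Definition 1 and Young's inequality give
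$$\begin{aligned}V_k(x_k')+V_k(\bar x_k')-V_k(x_k)-V_k(\bar x_k)&\le-\omega_k|H_ke_k|^2+2D\omega_k|e_k|\\&\le-\omega_k|H_ke_k|^2+\tfrac m8\omega_k|e_k|^2+8\delta\omega_k.\end{aligned}\tag{5}$$

**Signal terms.** Put $r_k=e_k-A_ke_{k-1}$ and $t_k=a\Delta_k|e_{k^*}|$. We have
$$\theta_ke_k-\theta_{k-1}A_ke_{k-1}=\theta_{k^\circ}r_k+s_k,\qquad |s_k|\le\rho_kt_k.\tag{6}$$
Indeed, $s_k=(\theta_k-\theta_{k-1})A_ke_{k-1}$ if $k^\circ=k$, and $s_k=(\theta_k-\theta_{k-1})e_k$ otherwise.

Let $v=x_k-A_kx_{k-1}$. The exchange replaces the arguments $v$ and $v+r_k$ of $N_k$ by
$$v+\theta_{k^\circ}r_k+s_k\qquad\text{and}\qquad v+(1-\theta_{k^\circ})r_k-s_k.$$
By (2), removing the two shifts $\pm s_k$ costs at most $|s_k|(M|r_k|+M|s_k|+D)$. Definition 1 applies to the remaining arguments. The sum of the two $N_k$ terms thus increases by at most
$$\begin{aligned}&-\rho_k^2|r_k|^2+2D\rho_k^2|r_k|+\rho_kt_k\big(M|r_k|+M\rho_kt_k+D\big)\\&\qquad\le-\tfrac12\rho_k^2|r_k|^2+\tfrac32M^2t_k^2+5D^2\rho_k^2.\end{aligned}\tag{7}$$
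Here we used $\rho_k^2\le1/4$, $M\ge1$ and the bounds
$$2D|r_k|\le\tfrac14|r_k|^2+4D^2,\qquad M\rho_kt_k|r_k|\le\tfrac14\rho_k^2|r_k|^2+M^2t_k^2,\qquad D\rho_kt_k\le D^2\rho_k^2+\tfrac14t_k^2.$$

**Detectability.** Since $|\omega_k-\omega_{k-1}|\le|\theta_k-\theta_{k-1}|$, we have $|\sqrt{\omega_k}-\sqrt{\omega_{k-1}}|\le\Delta_k$. The decomposition in (6), applied to the weights $\sqrt{\omega_k}$, gives
$$|\sqrt{\omega_k}\,e_k-\sqrt{\omega_{k-1}}\,A_ke_{k-1}|\le\rho_k|r_k|+t_k.$$
The sequence $\sqrt{\omega_k}\,e_k$ vanishes at the pinned sites. Extend it by zero before $p$ and apply Assumption 3:
$$\frac m4\sum_k\omega_k|e_k|^2\le\frac12\sum_k\rho_k^2|r_k|^2+\frac12\sum_kt_k^2+\frac14\sum_{k\text{ free}}\omega_k|H_ke_k|^2.\tag{8}$$
Sum (5) and (7), and use (8), $\sum_k\rho_k^2\le2\sum_k\omega_k$ and $D^2\le\delta$. ∎

We next pass from paths to laws. Random paths are extended to the pinned sites by their pinned values.

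**Lemma 11.** Let $P,\bar P$ be segment laws that differ at most in their pinned values. Let $Q,\bar Q$ satisfy
$$\mathcal K:=\mathrm{KL}(Q\|P)+\mathrm{KL}(\bar Q\|\bar P)<\infty.$$
There is a coupling $X\sim Q$, $\bar X\sim\bar Q$ with the following property. With $u_k=m\,\mathbb E|X_k-\bar X_k|^2$, all deterministic admissible weights satisfy
$$\mathrm{KL}(X'\|P)+\mathrm{KL}(\bar X'\|\bar P)+\frac18\sum_k\omega_ku_k\le\mathcal K+2\tau^2\sum_k\Delta_k^2u_{k^*}+18\delta\sum_k\omega_k.\tag{9}$$

*Proof.* Write $\mathcal H$ for differential entropy. Gaussian tails and $\mathcal K<\infty$ imply that $Q$ and $\bar Q$ have finite second moments, so their entropies are bounded above. We have
$$\mathrm{KL}(Q\|P)=\mathbb E_Q\Phi-\mathcal H(Q)+\log Z.\tag{10}$$
As $\Phi$ is bounded below, both $\mathbb E_Q\Phi$ and $\mathcal H(Q)$ are finite. The same holds for $\bar Q$.

Construct the coupling from left to right. Given the two pasts, draw $(X_k,\bar X_k)$ from the $W_2$-optimal coupling of the conditional laws $Q(\mathrm dx_k\mid X_{<k})$ and $\bar Q(\mathrm dx_k\mid\bar X_{<k})$. This coupling can be chosen measurably (Villani, 2009, Corollary 5.22).

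McCann's theorem (1997) states that differential entropy is concave along the linear interpolation of a $W_2$-optimal coupling of absolutely continuous laws. Also, $X'_{<k}$ is a function of $(X_{<k},\bar X_{<k})$, and conditioning reduces entropy. Hence
$$\begin{aligned}\mathcal H(X_k'\mid X'_{<k})&\ge\mathcal H(X_k'\mid X_{<k},\bar X_{<k})\\&\ge(1-\theta_k)\mathcal H(X_k\mid X_{<k})+\theta_k\mathcal H(\bar X_k\mid\bar X_{<k}).\end{aligned}$$
The same holds for $\bar X'$ with $\theta_k$ and $1-\theta_k$ interchanged. Adding the two bounds and using the chain rule gives
$$\mathcal H(X')+\mathcal H(\bar X')\ge\mathcal H(X)+\mathcal H(\bar X).$$
Take expectations in Lemma 10 and apply (10) to the four laws. The normalizing constants cancel, because the exchange preserves the pinned values. ∎

We use two choices of weights. For both, the deficit in (9) sums to at most $B$, whatever the length of the segment.

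**Lemma 12.** In Lemma 11, suppose the pinned values agree except possibly at one pinned site $b$.

1. For every free site $i$,
$$u_i\le144\,\tau^2e^{-\gamma|i-b|}u_b+64(\mathcal K+B).\tag{11}$$
2. Let $i$ be free. Let $j$ lie between $b$ and $i$, possibly at $b$, with $|i-j|=T$. There are admissible weights with $\theta_j=0$ and $\theta_i=1$ such that
$$\mathrm{KL}(X'\|P)+\mathrm{KL}(\bar X'\|\bar P)\le\mathcal K+\frac{u_i+u_j}{400}+B.\tag{12}$$

*Proof.* Let $\sigma(z)=1/(1+e^{-z})$. Then $\sigma'=\sigma(1-\sigma)$ and $|(\log\sigma')'|\le1$.

Call a link *regular* if its two weights are $\sigma(z)$ and $\sigma(\bar z)$ with $|z-\bar z|\le\gamma$. On a regular link, $|\theta_k-\theta_{k-1}|\le\gamma e^\gamma\omega_{k^*}$. Therefore
$$2\tau^2\Delta_k^2\le2\tau^2\gamma^2e^{2\gamma}\omega_{k^*}\le\omega_{k^*}/32.$$
Each site belongs to at most two links. So the regular links contribute at most $\frac1{16}\sum_k\omega_ku_k$ to the right side of (9).

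Now consider a link with weights $\{0,\sigma(-z)\}$ or $\{\sigma(z),1\}$. It has $\Delta_k^2=e^{-z}$, and $k^*$ is the endpoint with weight $0$ or $1$.

Finally, $\sigma'$ is even and unimodal, with integral one. Thus
$$18\delta\sum_{l\in\mathbb Z}\sigma'(\gamma l)\le18\delta\Big(\frac14+\frac1\gamma\Big)\le B.$$

For part 1, take $\theta_b=0$ and $\theta_k=\sigma(-\gamma|k-i|)$ at all other sites. Only the link at $b$ is not regular. Since $\omega_i=1/4$, inequality (9) gives
$$u_i/64\le\mathcal K+2\tau^2e^{-\gamma(|i-b|-1)}u_b+B.$$
As $128e^\gamma\le144$, this proves (11).

For part 2, take weight $0$ at $j$ and on the side of $j$ away from $i$. Take weight $1$ at $i$ and beyond it. In between, take $\theta_k=\sigma(\gamma(|k-j|-T/2))$. Only two links with $\Delta_k\ne0$ are not regular. Their endpoints $k^*$ are $j$ and $i$, and each satisfies
$$2\tau^2\Delta_k^2=2\tau^2e^{\gamma}e^{-\gamma T/2}\le2e^{1/10}/900\le1/400.$$
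Now (12) follows from (9). ∎

## C Proof of the Main Results

Put
$$\eta=\tfrac13e^{-3B},\qquad \kappa=1-\tfrac\eta4,\qquad r_0=\sqrt{1024B+1},\qquad \Lambda=\frac{r_0}{2\eta},\qquad T_1=T\Big(1+\Big\lceil\frac{4(B+1)}\eta\Big\rceil\Big).$$
Then $c=\eta/(4T)$. For laws with finite first moments, define
$$\mathsf d(\nu,\bar\nu)=\Lambda\,\mathrm{TV}(\nu,\bar\nu)+\sqrt m\,W_1(\nu,\bar\nu).$$
For points, write $\mathsf d(x,\bar x)=\Lambda\mathbf 1_{x\ne\bar x}+\sqrt m|x-\bar x|$.

Some coupling of $\nu$ and $\bar\nu$ satisfies $\mathbb E\,\mathsf d(X,\bar X)=\mathsf d(\nu,\bar\nu)$. To construct it, keep the common mass in place and couple the remainders optimally for $W_1$. This attains both terms, because $W_1$ depends only on $\nu-\bar\nu$. By convexity, a Lipschitz bound in $\mathsf d$ for a Markov kernel therefore extends from points to laws.

**Lemma 13.** Consider two segment laws that differ only at a pinned site $b$, where they take the values $x$ and $\bar x$. Let $\nu,\bar\nu$ be their marginals at a free site $i$. Then $\mathsf d(\nu,\bar\nu)\le12\tau\,\mathsf d(x,\bar x)$. If $|i-b|=T$, then
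$$\mathsf d(\nu,\bar\nu)\le\kappa\,\mathsf d(x,\bar x),\tag{13}$$
$$\mathrm{KL}(\nu\|\bar\nu)+\mathrm{KL}(\bar\nu\|\nu)\le\frac{m|x-\bar x|^2}{320}+\frac{29}{25}B.\tag{14}$$

*Proof.* Assume $x\ne\bar x$ and put $r=\sqrt m|x-\bar x|$. Use Lemma 12 with $Q=P$ and $\bar Q=\bar P$, so that $\mathcal K=0$ and $u_b=r^2$. By (11),
$$\mathsf d(\nu,\bar\nu)\le\Lambda+12\tau r+r_0/4\le12\tau(\Lambda+r).$$

Let $|i-b|=T$. Then (11) gives $u_i\le r^2/4+64B$, and hence
$$\sqrt m\,W_1(\nu,\bar\nu)\le r/2+r_0/4.$$
In (12) take $j=b$. Since $X_i'=\bar X_i$ and $\bar X_i'=X_i$, data processing gives (14).

Suppose $r\le r_0$. The smaller divergence in (14) is at most $3B+1/640$. The Bretagnolle–Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ gives $\mathrm{TV}(\nu,\bar\nu)\le1-\eta$. Thus
$$\mathsf d(\nu,\bar\nu)\le\Lambda(1-\eta)+r_0/4+r/2=\Lambda(1-\eta/2)+r/2\le\kappa(\Lambda+r).$$

Suppose $r>r_0$. Then $\mathsf d(\nu,\bar\nu)\le\Lambda+3r/4$. Moreover $r/(\Lambda+r)\ge2\eta/(1+2\eta)\ge\eta$. This proves (13) in the second case. ∎

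The next lemma converts this contraction into near-independence of the past and the future.

**Lemma 14.** Let $P$ be a segment law and let $j<k$ be free sites.

1. If $k-j=T$, conditional expectation between $X_j$ and $X_k$, in either direction, has norm at most $\kappa$ on centered $L^2$ functions.
2. If $k-j\ge2sT_1$ for an integer $s\ge1$, then every law $Q$ satisfies
$$\mathrm{KL}(Q_{\le j}\|P_{\le j})+\mathrm{KL}(Q_{\ge k}\|P_{\ge k})\le(1+2^{-s})\,\mathrm{KL}(Q\|P).\tag{15}$$
Subscripts denote marginals.

*Proof.* **Bound in $L^2$.** The forward kernel from $X_j$ to $X_k$ and the backward kernel from $X_k$ to $X_j$ both satisfy (13). Their composition $S$ is a nonnegative self-adjoint Markov operator on $L^2(P_j)$, and it contracts $\mathsf d$ by $\kappa^2$. For bounded centered $f$ and integers $t\ge1$,
$$|S^tf(z)|\le2\|f\|_\infty\,\kappa^{2t}\,\mathbb E\,\mathsf d(z,X_j).$$
Hence $\|S^tf\|_2\le C_f\kappa^{2t}$. The spectral measure of $f$ is therefore supported in $[0,\kappa^2]$. Bounded functions are dense, so part 1 follows.

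**Bound from $L^2$ to $L^4$.** Let $k-j=T$ and $\mathcal K=\mathrm{KL}(Q\|P)<\infty$. Apply Lemma 12 with $\bar P=P$, $b=p$, $X\sim P$ and $\bar X\sim Q$. By (11), both $u_j$ and $u_k$ are at most $64(\mathcal K+B)$. With the weights of (12), $X_k'\sim Q_k$ and $\bar X_j'\sim Q_j$. Consequently
$$\mathrm{KL}(Q_j\|P_j)+\mathrm{KL}(Q_k\|P_k)\le\tfrac43(\mathcal K+B).$$
Let $F,G$ be positive functions with bounded logarithms. The Gibbs variational principle gives
$$\begin{aligned}\log\mathbb E_P[F(X_j)G(X_k)]&=\sup_Q\big\{\mathbb E_Q\log F+\mathbb E_Q\log G-\mathrm{KL}(Q\|P)\big\}\\&\le B+\log\|F\|_{4/3}+\log\|G\|_{4/3}.\end{aligned}$$
By approximation and duality, conditional expectation over distance $T$ has norm at most $e^B$ from $L^{4/3}$ to $L^4$, and hence from $L^2$ to $L^4$. This holds in both directions.

**Removal of the constant.** Let $\Pi$ be conditional expectation between free sites at distance $T_1$, in either direction. Factor it into steps of length $T$. For centered $g$, part 1 and the preceding bound give
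$$h:=\|\Pi g\|_4\le e^B\kappa^{T_1/T-1}\|g\|_2\le\tfrac12\|g\|_2.$$
For any constant $z$, since $\Pi g$ is centered,
$$\mathbb E(z+\Pi g)^4\le z^4+6z^2h^2+4|z|h^3+h^4\le(z^2+4h^2)^2\le\|z+g\|_2^4.$$
So $\Pi$ is a contraction from $L^2$ to $L^4$. By Jensen's inequality, $|\Pi f|^{r/2}\le\Pi|f|^{r/2}$ for $r\ge2$. It follows that $\Pi$ is a contraction from $L^r$ to $L^{2r}$ for every $r\ge2$.

**Proof of (15).** Let $i=j+sT_1$, and let $\lambda\le1+2^{-s}$ be the exponent conjugate to $2^{s+1}$. By iteration and the Markov property, the maps
$$g\mapsto\mathbb E[g(X_i)\mid X_{\le j}],\qquad g\mapsto\mathbb E[g(X_i)\mid X_{\ge k}]$$
are contractions from $L^2$ to $L^{2^{s+1}}$. Their adjoints are contractions from $L^\lambda$ to $L^2$. For nonnegative $F(X_{\le j})$ and $G(X_{\ge k})$, conditional independence and Cauchy–Schwarz give
$$\mathbb E[FG]=\mathbb E\big[\mathbb E[F\mid X_i]\,\mathbb E[G\mid X_i]\big]\le\|F\|_\lambda\|G\|_\lambda.$$
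We may assume $\mathrm{KL}(Q\|P)<\infty$. Choose $F^\lambda=\mathrm dQ_{\le j}/\mathrm dP_{\le j}$ and $G^\lambda=\mathrm dQ_{\ge k}/\mathrm dP_{\ge k}$. Then
$$\mathbb E_Q\log(FG)\le\mathrm{KL}(Q\|P)+\log\mathbb E_P[FG]\le\mathrm{KL}(Q\|P).$$
Multiplying by $\lambda$ gives (15). ∎

*Proof of Theorem 4.* Under $P_n^x$ and $P_n^{\bar x}$, the trajectory is a Markov chain with the same transition kernels. These kernels are marginals of segment laws. Apply (13) to $\lfloor n/T\rfloor$ consecutive blocks, and the first bound of Lemma 13 to the remaining steps. This gives
$$\mathsf d(\pi_n^x,\pi_n^{\bar x})\le12\tau\,\kappa^{\lfloor n/T\rfloor}\mathsf d(x,\bar x).$$
Since $\kappa^{\lfloor n/T\rfloor}\le e^{1/12}e^{-cn}$, we obtain (3).

For (4), let $P=P_n^{\bar x}$. Define $Q$ by drawing $X_T$ from its law under $P_n^x$, and the other coordinates from $P(\cdot\mid X_T)$. The last marginal of $Q$ is $\pi_n^x$. By (14),
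$$\mathrm{KL}(Q\|P)=\mathrm{KL}(Q_{\le T}\|P_{\le T})=\mathrm{KL}(Q_T\|P_T)\le|x-\bar x|^2+2B.$$
Let $s=\lfloor(n-T)/(2T_1)\rfloor$. If $s\ge1$, apply (15) with $j=T$ and $k=n$. If $s=0$, use data processing. ∎

*Proof of Theorem 6.* **The model.** Put
$$R=\frac D{4m},\qquad\beta=\frac{m+\sqrt{m^2+4m}}2\in[\sqrt m,2],\qquad\alpha=\frac\beta{1+\beta}.$$
Then $\beta-\alpha=m$. Define
$$\psi_b(z)=e^{-b(z-R)^2/2}+e^{-b(z+R)^2/2},\qquad g=\psi_\beta/\psi_\alpha.$$
Take $A_k=1$, standard Gaussian signal noise and $V_k=-\log g$. This corresponds to additive observation noise with density proportional to $g$, and to observations $y_k=0$. Up to a constant,
$$V_k(z)=\tfrac m2z^2-\big[\log\cosh(\beta Rz)-\log\cosh(\alpha Rz)\big].$$
We have $|\partial_b(bR\tanh(bRz))|\le2R$, so the bracket is $2mR$-Lipschitz. Its second derivative is bounded. Hence $V_k$ is semiconvex and strongly convex at infinity. By Proposition 2(2), Assumptions 1–3 hold with $H_k=\sqrt m$.

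**The transfer operator.** Let $\varphi$ be the standard normal density and put $\mathcal Tf=\varphi*(gf)$. Then
$$\pi_n^x(f)=\mathcal T^nf(x)/\mathcal T^n1(x).$$
The operator $\mathcal T$ is self-adjoint and Hilbert–Schmidt on $L^2(g\,\mathrm dz)$, and it preserves odd functions. Gaussian integration gives $\mathcal T\psi_\alpha=\lambda_0\psi_\alpha$, with $\lambda_0=(1+\beta)^{-1/2}$. Since $\psi_\alpha>0$, Schur's test gives $\|\mathcal T\|=\lambda_0$.

**A slow odd mode.** The Rayleigh quotient of $\mathrm{sign}(z)\psi_\alpha(z)$ equals $\lambda_0(1-2\,\mathbb P(\zeta\zeta'<0))$. Here $(\zeta,\zeta')$ has density proportional to $\psi_\beta(z)\varphi(z-z')\psi_\beta(z')$. This density is a mixture of four Gaussians, indexed by a pair of signs.

The components with opposite signs have total weight at most $e^{-2\beta R^2/(\beta+2)}\le e^{-\beta R^2/2}$. The other two have means $\pm(R,R)$ and coordinate variances at most $1/\beta$. Under each of these two, the event $\zeta\zeta'<0$ has probability at most $e^{-\beta R^2/2}$. Therefore $\mathcal T$ has an odd eigenfunction $\chi$ whose eigenvalue satisfies
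$$\lambda_1\ge\lambda_0\big(1-4e^{-\beta R^2/2}\big)\ge\lambda_0\big(1-4e^{-D^2m^{-3/2}/32}\big)\ge\lambda_0/2.$$

**Conclusion.** The function $\chi=\mathcal T\chi/\lambda_1$ is bounded and continuous. Choose $x$ with $\chi(x)>0$. By Cauchy–Schwarz, $\mathcal T^n1(x)\le C\lambda_0^n$. By symmetry,
$$\pi_n^x(\chi)-\pi_n^{-x}(\chi)=\frac{2\lambda_1^n\chi(x)}{\mathcal T^n1(x)}\ge\frac{2\chi(x)}C\Big(\frac{\lambda_1}{\lambda_0}\Big)^n.$$
Divide by $2\|\chi\|_\infty$ and use $1-t\ge e^{-2t}$ on $[0,1/2]$. ∎

*Proof of Theorem 7.* By the Markov property and Lemma 14(1), the correlation in part 1 is at most $\kappa^{\lfloor(k-j)/T\rfloor}\le2e^{-c(k-j)}$.

For part 2, let $\Gamma(L)$ be the supremum of the optimal logarithmic Sobolev constants of all segment laws with at most $L$ free sites.

**Short segments.** Sum Definition 1 over the terms of $\Phi$ and use Assumption 3. As a function of at most $L$ free sites, $\Phi$ is $(\sqrt mI,3aD\sqrt L)$-convex. Put $\Psi=\Phi-m|\cdot|^2/4$ and $b_L=9a^2\delta L$. Then
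$$\Psi((1-\theta)x+\theta\bar x)\le(1-\theta)\Psi(x)+\theta\Psi(\bar x)+\theta(1-\theta)b_L.$$
Add one point at a time, using $(1-\theta)b_L+\theta(1-\theta)b_L\le b_L$. This shows that
$$\Psi\Big(\sum_iw_ix^{(i)}\Big)\le\sum_iw_i\Psi(x^{(i)})+b_L$$
for every finite convex combination. The convex hull $\Psi_c$ of $\Psi$ therefore satisfies $\Psi-b_L\le\Psi_c\le\Psi$.

The law with potential $\Psi_c+m|\cdot|^2/4$ is $(m/2)$-strongly log-concave. Its logarithmic Sobolev constant is at most $4/m$, with no smoothness required (Bobkov & Ledoux, 2000). Perturbing a potential by a function of oscillation $b_L$ multiplies the constant by at most $e^{b_L}$ (Holley & Stroock, 1987). Hence
$$\Gamma(L)\le(4/m)\,e^{9a^2\delta L}.\tag{16}$$

**Long segments.** Consider a segment with $L>12T_1$ free sites, relabelled $1,\dots,L$. Put
$$s=\big\lfloor\sqrt{L/(12T_1)}\big\rfloor,\qquad j_l=\lceil L/3\rceil+2lsT_1,\quad 0\le l\le s.$$
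All the $j_l$ lie in $[L/3,2L/3]$. Apply (15) to $Q\propto f^2P$ and use the chain rule for entropy. For $1\le l\le s$,
$$(1-2^{-s})\,\mathrm{Ent}(f^2)\le\mathbb E\,\mathrm{Ent}(f^2\mid X_{\le j_{l-1}})+\mathbb E\,\mathrm{Ent}(f^2\mid X_{\ge j_l}).$$
Both conditional laws are segment laws with at most $2L/3$ free sites. So the right side is at most
$$\Gamma(2L/3)\Big(\mathbb E|\nabla f|^2+\sum_{j_{l-1}<k<j_l}\mathbb E|\nabla_kf|^2\Big).$$
The overlaps are disjoint for different $l$. Averaging over $l$ gives
$$\mathrm{Ent}(f^2)\le\frac{1+1/s}{1-2^{-s}}\,\Gamma(2L/3)\,\mathbb E|\nabla f|^2.$$

Set $L_t=12T_1(3/2)^t$ and $s_t=\lfloor(3/2)^{t/2}\rfloor$ for integers $t\ge0$. We have shown that
$$\Gamma(L_{t+1})\le\frac{1+1/s_t}{1-2^{-s_t}}\,\Gamma(L_t).$$
The product of these factors converges to a universal constant. Together with (16) at $L_0$, this proves part 2. ∎

*Proof of Corollary 8.* For $t\in[0,1]$, let $\mathbb E_t$ refer to the smoother with potentials $V_k+tE_k$. By Proposition 2(2), these models satisfy the assumptions with $D+2$ in place of $D$. Let $c$ and $C_{\mathsf{LS}}$ denote the corresponding constants.

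Let $f$ be an indicator or a 1-Lipschitz function. Gaussian tails justify the identity
$$\frac{\mathrm d}{\mathrm dt}\mathbb E_tf(X_n)=-\sum_{k=1}^n\mathrm{Cov}_t\big(f(X_n),E_k(X_k)\big).$$
Theorem 7(2) implies a Poincaré inequality with constant $C_{\mathsf{LS}}/2$. Thus $\mathrm{Var}_tE_k(X_k)\le C_{\mathsf{LS}}\varepsilon^2$ and $\mathrm{Var}_tf(X_n)\le1+C_{\mathsf{LS}}$. By Theorem 7(1), the derivative is bounded in absolute value by
$$\frac{2(1+C_{\mathsf{LS}})\,\varepsilon}{1-e^{-c}}.$$
Integrate over $t$ and take the supremum over $f$ in each of the two classes. ∎

## D Table of Constants

**Table 2.** Constants in the main results. Each depends only on $(a,M,m,D)$.

| Constant | Role | Expression |
|---|---|---|
| $\delta$ | deficit per step | $D^2/m$ |
| $\tau$ | memory length | $aM/\sqrt m$ |
| $\gamma$ | slope of the weights | $1/(10\tau)$ |
| $B$ | total weighted deficit | $200\tau\delta$ |
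| $T$ | critical horizon | $2\lceil20\tau\log(30\tau)\rceil$ |
| $\eta$ | overlap after $T$ steps | $e^{-3B}/3$ |
| $c$ | forgetting rate | $\eta/(4T)$ |
| $\Lambda$ | weight of total variation | $\sqrt{1024B+1}/(2\eta)$ |
| $T_1$ | hypercontractive horizon | $T(1+\lceil4(B+1)/\eta\rceil)$ |
| $C_{\mathsf{LS}}$ | logarithmic Sobolev constant | $C_0m^{-1}e^{108a^2\delta T_1}$ |
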